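\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Pen}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\inprod}[1]{\langle #1\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\Lt}[1]{\norm{#1}_{L^2}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Sparse Logistic Regression Learns Ising Models Optimally Below Width One, and No Symmetric Penalty Does Above It}
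\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of the standard method for learning an Ising model, which fits a sparse logistic regression at every node. For models of bounded width on $n$ variables, $O(\ln(n)/\eps^4)$ samples are known to give every edge weight to accuracy $\eps$, while the information-theoretic lower bound is $\Omega(\ln(n)/\eps^2)$. We show that the true exponent jumps from $2$ to $4$ at width one. At every width below one, $\ell_1$-constrained logistic regression attains the lower bound, with no assumption on degrees or incoherence. At every width above one, it needs $\Theta(\ln(n)/\eps^4)$ samples, although $O(\ln(n)/\eps^2)$ still suffice for a different estimator. This lower bound applies to the bounded-norm minimizers of every symmetric monotone penalty, including nonconvex penalties and penalties chosen after seeing the data. For recovering a graph with minimum edge weight $\eta$, the sample complexity of thresholded $\ell_1$-regularized logistic regression jumps at the same point, from $\Theta(\ln(n)/\eta^2)$ to $\Theta(\ln(n)/\eta^3)$. All results also hold for interaction screening.
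\end{abstract}

\section{Introduction}

The usual way to learn an Ising model from i.i.d.\ samples is to regress each variable on all the others, control the $\ell_1$ norm of the weights, and discard the small ones. \citet{WSD19} showed that this works for every model whose width $\lambda$, the largest total weight at a node, is bounded. For fixed $\lambda$, their analysis uses $O(\ln(n)/\eps^4)$ samples to estimate all edge weights within $\eps$, and $O(\ln(n)/\eta^4)$ samples to find all edges of weight at least $\eta$. They asked whether the fourth power can be lowered. The information-theoretic lower bound has only a square \citep{SW12}.

The fourth power comes from passing through prediction error. The excess risk is of order $\sqrt{\ln(n)/N}$, and the proof allows all of it to be caused by a single wrong weight. This looks wasteful, because one expects the error to be spread over many coordinates.

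We show that this step is wasteful when $\lambda<1$ and tight when $\lambda>1$. Width one is the point at which long-range order becomes possible. Beyond it, a fully observed model can contain a factor that influences many variables but is visible to linear functions only through a few noisy proxies. The factor acts as a hidden confounder. It collects many small shrinkage errors and deposits them on a few non-edges.

\subsection*{Related Work}

\citet{RWL10} analyzed $\ell_1$-regularized logistic regression under an incoherence condition. \citet{BM09} showed that, without thresholding, this method selects the wrong graph at low temperature, and they related the failure to long-range correlation. \citet{Bre15} then showed that long-range correlation does not prevent efficient learning. Guarantees at all temperatures followed for interaction screening \citep{VMLC16,VML20}, for multiplicative weights \citep{KM17}, and for thresholded logistic regression \citep{RH17,LVMC18,WSD19}. Among these, every bound that is free of the degree has a fourth power (Table~\ref{tab}). Our results show that the transition suggested by Bento and Montanari survives thresholding, as a change in the rate of convergence.

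\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{6.2cm}|c|c|c|}
\hline
Method & Width & Accuracy $\eps$ & Graph recovery\\
\hline
Any algorithm \citep{SW12} & any & $\Omega(\ln(n)/\eps^2)$ & $\Omega(\ln(n)/\eta^2)$\\
\hline
$\ell_1$-regularized estimators \citep{VMLC16,LVMC18} & any & depends on degree & $O(\ln(n)/\eta^5)$\\
\hline
$\ell_1$-constrained estimators \citep{RH17,WSD19,VML20} & any & $O(\ln(n)/\eps^4)$ & $O(\ln(n)/\eta^4)$\\
\hline
Algorithm~\ref{alg} [{\bf this paper}] & $\lambda<1$ & $\Theta(\ln(n)/\eps^2)$ & $\Theta(\ln(n)/\eta^2)$\\
Algorithm~\ref{alg} [{\bf this paper}] & $\lambda>1$ & $\Theta(\ln(n)/\eps^4)$ & $\Theta(\ln(n)/\eta^3)$\\
\hline
\end{tabular}
\caption{Sample complexity at fixed width, with the degree bounded by $\lambda/\eta$ in the last column. The last two rows refer to the best choice of regularization parameter. The lower bounds in the last row assume that $n$ is at least a fixed power of $1/\eps$ or $1/\eta$.}
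\label{tab}
\end{table}

Several of our ideas have precedents in linear regression. The Lasso has small entrywise error when the inverse covariance of the design has summable rows \citep{vdG16}. Omitting weak regressors can bias the remaining coefficients \citep{BCH14}, and irrelevant regressors force a minimum amount of shrinkage \citep{Bel18}. \citet{ZWJ17} proved slow prediction rates for local minima of separable penalties, using a badly conditioned design. In our problem the design cannot be chosen freely. It must come from an Ising model of the same width, so its covariance is bounded below (Lemma~\ref{lem:curv}), and its inverse covariance need not be supported on the graph \citep{LW13}. The task is to decide which designs can occur.

Using an ordered block of spins as one strong spin is common in hardness reductions \citep{Sly10}. \citet{RV26} recently used such blocks to locate a computational threshold for learning to sample. Our lower bounds concern a class of estimators and use no complexity assumption.

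\subsection*{Our Contributions}

\begin{itemize}
\item For every $\lambda<1$, the algorithm of \citet{WSD19}, unchanged, has optimal sample complexity (Theorem~\ref{thm:below}). The main tool is a bound on the row sums of the \emph{inverse} covariance matrix that holds up to width one (Lemma~\ref{lem:inv}).
\item For every $\lambda>1$, the fourth power is necessary for weight estimation under every symmetric monotone penalty (Theorem~\ref{thm:above}). This includes $\ell_1$, $\ell_q$, best subset selection, SCAD, MCP, SLOPE and the elastic net.
\item For every $\lambda>1$, thresholded $\ell_1$-regularized regression recovers the graph from $O(\ln(n)/\eta^3)$ samples, and this is tight (Theorems~\ref{thm:upper} and~\ref{thm:graph}).
\end{itemize}

{\bf Notation.} We have $N$ samples of $n\ge2$ variables, $\hat\E$ is the sample average, and
\[
\tau=\sqrt{\ln(n)/N}.
\]
For a vector $w$ and a set $S$ of coordinates, $w_S$ is $w$ with the entries outside $S$ set to zero. For $F$ on $\{-1,1\}^n$, we write $\partial_jF=(F|_{x_j=1}-F|_{x_j=-1})/2$. The length of an interval $I$ is $|I|$. Unless stated otherwise, the positive constants $c,C$, and those in $O(\cdot)$, depend only on the width bound $\lambda$ and the norm bound $B$ introduced below. They may change from line to line.

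\section{Main results}

\subsection{Models and estimators}

\begin{definition}
For a symmetric $A\in\R^{n\times n}$ with zero diagonal and $\theta\in\R^n$, the Ising model $\D(A,\theta)$ gives $z\in\{-1,1\}^n$ probability proportional to $\exp(\sum_{i<j}A_{ij}z_iz_j+\sum_i\theta_iz_i)$. Its edges are the pairs with $A_{ij}\ne0$. Its width is $\max_i(\sum_j|A_{ij}|+|\theta_i|)$, and its minimum edge weight is the smallest nonzero $|A_{ij}|$.
\end{definition}

Fix a node $i$ and let $Z\sim\D(A,\theta)$. Put $Y=Z_i$, $X=[1,Z_{-i}]$ and $w^*=[\theta_i,(A_{ij})_{j\ne i}]$. Coordinates are indexed by $0$, for the intercept, and by the nodes $j\ne i$. We consider two losses:
\[
\ell(z)=\ln(1+e^{-2z})\quad\text{(logistic)},\qquad \ell(z)=e^{-z}\quad\text{(interaction screening)}.
\]
Every statement below holds for both. Let $\Loss(w)=\E\,\ell(Y\inprod{w,X})$ and $\hat\Loss(w)=\hat\E\,\ell(Y\inprod{w,X})$.

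\begin{fact}\label{fact}
The probability of $Y=y$ given $X$ is proportional to $e^{y\inprod{w^*,X}}$. Since $e^z\ell'(z)$ is an even function, $\nabla\Loss(w^*)=0$.
\end{fact}

\begin{algorithm}[ht]
\caption{Nodewise sparse regression}\label{alg}
\DontPrintSemicolon
\KwIn{$N$ samples; a radius $B\ge\lambda$; a penalty level $\mu\ge0$; a weight bound $\eta>0$.}
\For{each node $i$}{
Find any $\hat w\in\argmin\{\hat\Loss(w)+\mu\norm{w}_1:\ \norm{w}_1\le B\}$.\;
Set $\hat A_{ij}=\hat w_j$ for $j\ne i$.\;}
Return $\hat A$ and the edges $\{(i,j): i<j,\ |\hat A_{ij}|\ge\eta/2\}$.\;
\end{algorithm}

With the logistic loss, $B=\lambda$ and $\mu=0$, this is the Ising algorithm of \citet{WSD19}, with the weights divided by two. It also covers unconstrained $\ell_1$ regularization at its usual level, a large multiple of $\tau$. Indeed, if $\mu\ge2\norm{\nabla\hat\Loss(w^*)}_\infty$, convexity shows that every unconstrained minimizer has norm at most $3\lambda$.

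\subsection{Learning Ising models of width below one}

\begin{theorem}\label{thm:below}
Let $\lambda<1$ and $B\ge\lambda$. For every Ising model of width at most $\lambda$, with probability at least $1-1/n$, Algorithm~\ref{alg} satisfies, for every $\mu\ge0$,
\[
\max_{i\ne j}|\hat A_{ij}-A_{ij}|\le C\big(\mu+\sqrt{\ln(n)/N}\big).
\]
\end{theorem}

\begin{corollary}
If $\lambda<1$ and $\mu=O(\tau)$, then Algorithm~\ref{alg} reaches accuracy $\eps$ with $O(\ln(n)/\eps^2)$ samples. If the minimum edge weight is at least $\eta$, it recovers the graph with $O(\ln(n)/\eta^2)$ samples.
\end{corollary}

Both bounds are optimal, because any algorithm needs $\Omega(\ln(n)/\eta^2)$ samples to locate a single edge of weight $\eta$ with probability $2/3$ \citep{SW12}.

{\bf Remark (confidence and running time).} In all our upper bounds, replacing $\ln(n)$ by $\ln(n/\rho)$ gives success probability $1-\rho$. Theorem~\ref{thm:below} also holds if the programs are solved to within $\tau^2$ in objective value (Appendix~\ref{app:upper}). It therefore applies to the $\tilde O(n^2)$-time mirror descent implementation of \citet{WSD19}, run to this precision.

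\subsection{Estimating edge weights above width one}

\begin{definition}
A penalty $\Pen:\R^n\to[0,\infty]$ with $\Pen(0)<\infty$ is symmetric monotone if $\Pen(w')\le\Pen(w)$ whenever some permutation $\pi$ of the coordinates fixes the intercept and satisfies $|w'_j|\le|w_{\pi(j)}|$ for all $j$.
\end{definition}

Such a penalty treats all nodes alike and never rewards a larger weight. It need not be convex, continuous or separable, and it can encode constraints.

\begin{theorem}\label{thm:above}
Let $\lambda>1$, $B\ge\lambda$ and $C\ln(n)\le N\le n^{1/4}$. There are an Ising model with zero external field and width at most $\lambda$, and a node $i$, such that the following holds with probability at least $0.9$. For every symmetric monotone $\Pen$, every minimizer $\hat w$ of $\hat\Loss+\Pen$ at node $i$ with $\norm{\hat w}_1\le B$ satisfies
\[
\max_{j\ne i}|\hat w_j-A_{ij}|\ge c\,(\ln(n)/N)^{1/4}.
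\]
\end{theorem}

One event serves for all penalties. The penalty may thus be chosen by cross-validation, or even by an oracle that knows the model.

\begin{corollary}\label{cor:eps}
Let $\lambda>1$, let $\eps$ be sufficiently small, and let $n\ge\eps^{-20}$. An estimator of the form in Theorem~\ref{thm:above} needs $\Omega(\ln(n)/\eps^4)$ samples to reach accuracy $\eps$ with probability $2/3$ on all models of width at most $\lambda$. Algorithm~\ref{alg} with $\mu=O(\tau)$ attains this bound.
\end{corollary}

The loss is caused by the estimator. To confirm this, we record a benchmark that follows from the standard doubly robust estimation of odds ratios \citep{TRR10}.

\begin{proposition}\label{prop}
Let $\lambda$ be any fixed width bound and let $N\ge C\ln(n)$. Running Algorithm~\ref{alg} on half of the samples and applying the correction \eqref{eq:correct} on the other half gives entrywise error at most $C\tau$, with probability at least $1-2/n$.
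\end{proposition}

\subsection{Recovering the graph above width one}

A minimum edge weight $\eta$ bounds the degree by $\lambda/\eta$, and this saves one power of $\eta$. Part (a) below is the known slow rate. Part (b) is the usual Lasso argument, with a curvature bound that does not depend on the degree.

\begin{theorem}\label{thm:upper}
Let $B\ge\lambda>0$. For every Ising model of width at most $\lambda$, with probability at least $1-1/n$, the error $\max_{i\ne j}|\hat A_{ij}-A_{ij}|$ of Algorithm~\ref{alg} is
\begin{enumerate}
\item[(a)] at most $C\sqrt{\mu+\tau}$;
\item[(b)] at most $C\mu\sqrt{d+1}$, if $\mu\ge C\tau$ and all degrees are at most $d$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:graph}
Let $\lambda>1$, $B\ge\lambda$, $C\ln(n)\le N\le n^{1/4}$ and $0\le\mu\le c$. There is an Ising model with zero external field, width at most $\lambda$ and minimum edge weight $a\ge c(\mu+\tau)^{2/3}$, with two non-adjacent nodes $v,v'$, such that with probability at least $0.9$ Algorithm~\ref{alg} gives
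\[
\hat A_{vv'}\ge4a\quad\text{and}\quad\hat A_{v'v}\ge4a,
\]
while rows $v$ and $v'$ of $\hat A$ each contain a true edge with estimate in $[a/2,2a]$.
\end{theorem}

Hence no threshold extracts the right neighborhood from either row. Taking the minimum, maximum or average of the two estimates of the false edge does not remove it.

\begin{corollary}\label{cor:eta}
Let $\lambda>1$, let $\eta$ be sufficiently small, and let $n\ge\eta^{-20}$. Consider graph recovery with probability $2/3$ over all models of width at most $\lambda$ and minimum edge weight at least $\eta$. Algorithm~\ref{alg} with $\mu=C\tau$ succeeds with $O(\ln(n)/\eta^3)$ samples. Every deterministic choice of $\mu\ge0$ needs $\Omega(\ln(n)/\eta^3)$ samples.
\end{corollary}

\section{Analysis}

\subsection{Proof outline}

We identify a vector $w$ with the random variable $\inprod{w,X}$. Thus $\norm{w}_p$ is a norm of the coefficients, and $\norm{w}_{L^p}$ is a norm of the random variable. Write
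\[
\Delta=w-w^*,\qquad G(w)=-\nabla\hat\Loss(w),\qquad\bar G(w)=-\nabla\Loss(w).
\]
On $[-B,B]$, both $-\ell'$ and $\ell''$ lie in $[c,C]$, and $|\ell'''|\le C$. By Fact~\ref{fact} and Taylor's theorem, for $\norm{w}_1\le B$ and any vector $\psi$,
\begin{gather}
\inprod{\bar G(w),\Delta}\le-c\Lt{\Delta}^2,\qquad|\inprod{\bar G(w),\psi}|\le C\Lt{\psi}\Lt{\Delta},\label{eq:T1}\\
\inprod{\bar G(w),\psi}=-\E[\ell''(Yw^*)\,\psi\Delta]+O(\E|\psi|\Delta^2).\label{eq:T2}
\end{gather}
The argument has three steps.
\begin{enumerate}
\item At the estimator, $\Lt{\Delta}^2=O(\mu+\tau)$. We use this only to bound the remainder in \eqref{eq:T2}. The optimality conditions then become a perturbed linear system for $\Delta$.
\item If $\lambda<1$, this system can be inverted in the $\ell_\infty$ norm, and the edge weights have error $O(\mu+\tau)$.
\item If $\lambda>1$, we build a model in which shrinking $\Theta(m)$ weak edges by $s$ each creates a false edge of weight $\Theta(s\sqrt m)$. Irrelevant variables force $s$ to be of order $\tau$, or the whole edge weight if that is smaller. The width allows weak edges of weight $\Theta(1/m)$. Taking $m\asymp1/\tau$ gives error $\sqrt\tau$. Taking $m\asymp\tau^{-2/3}$ makes the false edge as heavy as the true ones.
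\end{enumerate}

\subsection{Supporting lemmas}

The first three lemmas hold for every model of width at most $\lambda$.

\begin{lemma}\label{lem:conc}
(a) With probability at least $1-1/n$, we have $\norm{G(w)-\bar G(w)}_\infty\le C_1\tau$ for all nodes $i$ and all $\norm{w}_1\le B$, where $C_1=C_1(B)$.

(b) Fix $i$ and a set of $M\le\sqrt N$ other nodes. With probability at least $0.99$, for all $\psi$ supported on this set and all $\norm{w}_1\le B$,
\[
|\inprod{G(w)-\bar G(w),\psi}|\le C(\tau+\sqrt{M/N})\Lt{\psi}.
\]
\end{lemma}

Degree-free variance bounds such as part (a) of the next lemma are known \citep{DDDK21}. We include a short proof. Here $\Delta_{-0}$ is $\Delta$ without its intercept.

\begin{lemma}\label{lem:curv}
(a) Every vector $\Delta$ satisfies $\norm{\Delta_{-0}}_2\le C\Lt{\Delta}$.

(b) Let $\chi=2/(1+\tanh\lambda)>1$. If $0\in S$ and $\norm{\Delta_{S^c}}_1\le\chi\norm{\Delta_S}_1$, then $\norm{\Delta}_1\le C\sqrt{|S|}\,\Lt{\Delta}$.
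\end{lemma}

\begin{lemma}\label{lem:noise}
Suppose that $C\ln(n)\le N\le n^{1/4}$ and that at least $n/2$ nodes other than $i$ are isolated and have zero field. With probability at least $0.99$, there is a set $\Lambda$ of at least $\sqrt n/8$ of these nodes such that $|\Lambda|^{-1}\sum_{k\in\Lambda}G_k(w)\ge c\tau$ for all $\norm{w}_1\le B$.
\end{lemma}

The next lemma is the main tool below width one. Its first inequality is a classical Dobrushin-type estimate \citep{Fol82}. We are not aware of an earlier proof of the second. The proof differentiates the Poisson equation of the Glauber dynamics, the equation that also underlies Stein's method for Ising models \citep{BN19,RR19}.

\begin{lemma}\label{lem:inv}
Let $\Sigma$ be the covariance matrix of a distribution $Q\propto e^H$ on a hypercube, where $|\partial_jH|\le L$ for all $j$. Suppose that for $j\ne k$ the values of $\partial_j\partial_kH$ lie in a closed interval $J_{jk}=J_{kj}$ containing $0$, and that $\sum_{k\ne j}|J_{jk}|\le\lambda<1$ for all $j$. Then for every vector $f$ and every $p\in[1,\infty]$,
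\[
\norm{\Sigma f}_p\le\frac{\norm{f}_p}{1-\lambda},\qquad\norm{f}_p\le\frac{\cosh^2L}{1-\lambda}\norm{\Sigma f}_p.
\]
\end{lemma}

For $\lambda>1$ we use the following construction. Set $\beta=(1+\lambda)/2$ and $b_0=\min\{(\lambda-1)/8,1/12\}$. For a large integer $m$, set $b_1=\dots=b_m=m^{-1/6}$ and $\zeta=m^{-1/2}$. The index $\sigma$ always ranges over the four vectors in $\{-1,1\}^3$ with $\sigma_1\sigma_2\sigma_3=-1$.

\begin{definition}\label{def:gadget}
The gadget is the following zero-field Ising model. For $l\in\{1,2,3\}$, the block spins $p^l_0,\dots,p^l_m$ form a clique with edge weights $\beta/m$. For $0\le j\le m$ and each $\sigma$, a reader $r_{j\sigma}$ is joined to $p^l_j$ with weight $\sigma_lb_j$, for $l=1,2,3$. We call the readers with $j=0$ strong and the others weak.
\end{definition}

Each block on its own is a Curie--Weiss model with $\beta>1$. For large $m$, the correlation $q$ between two of its spins is therefore at least a positive constant \citep[Chapter~2]{FV17}. Write $p_j=(p_j^1,p_j^2,p_j^3)$, and let
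\[
\alpha_j=\frac{\tanh b_j+\tanh3b_j}{4},\qquad\kappa_j=\frac{3\tanh b_j-\tanh3b_j}{4}>0,\qquad\kappa=\kappa_1.
\]
Since $\kappa=(2+o(1))b_1^3$, we have $\zeta\le\kappa\le3\zeta$ for large $m$. Our test vectors are
\[
\psi_{j\sigma}=r_{j\sigma}-\alpha_j\inprod{\sigma,p_j},\qquad T=\kappa\sum_{j\ge1,\sigma}r_{j\sigma}.
\]
The four vectors $\sigma$ sum to zero, so $\sum_\sigma\psi_{j\sigma}=\sum_\sigma r_{j\sigma}$ for every $j$.

\begin{lemma}\label{lem:gadget}
Let $\E_0$ be an expectation under which the gadget has the law in Definition~\ref{def:gadget} and is independent of all other variables. For a vector $\Delta$ with coefficient $\Delta_{j\sigma}$ on $r_{j\sigma}$, put $D=\sum_\sigma\Delta_{0\sigma}$ and $W=\kappa\sum_{j\ge1,\sigma}\Delta_{j\sigma}$. There are $\nu_0,\nu,\nu'\in[1/2,2]$, independent of $\Delta$, such that
\begin{align}
\E_0[\psi_{0\sigma}\Delta]&=\nu_0\Delta_{0\sigma}+\kappa_0^2D+\kappa_0q^3W,\label{eq:g1}\\
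|\E_0[\psi_{j\sigma}\Delta]-\nu\Delta_{j\sigma}|&\le\kappa\,(\E_0\Delta^2)^{1/2}\qquad(j\ge1),\label{eq:g2}\\
\E_0[T\Delta]&=\nu'W+4m\kappa^2q^3(W+\kappa_0D).\label{eq:g3}
\end{align}
Moreover, $\E_0T^4\le C$.
\end{lemma}

\begin{definition}\label{def:hard}
Let $0<\delta\le1/32$ and $0\le a'\le\zeta$. The hard model consists of two gadgets $\Gamma,\Gamma'$, one further node $u$, and isolated nodes, all with zero field. Pick corresponding strong readers $v\in\Gamma$ and $v'\in\Gamma'$. Join $v'$ to every weak reader of $\Gamma$, and $v$ to every weak reader of $\Gamma'$, with weight $a=\delta/m$. Join $v'$ to $u$ with weight $a'$.
\end{definition}

For large $m$, a block spin has total weight at most $\beta+4b_0\le\lambda$, and every other node has total weight at most $1/2$. So the width is at most $\lambda$. We study the regression at $i=v'$. The symbols $\psi_{j\sigma},T,D,W$ refer to $\Gamma$, and $\E_0$ refers to the model with the edges of weight $a$ and $a'$ deleted.

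\begin{lemma}\label{lem:lin}
In the hard model there is $\omega\in[c,C]$ such that, for all $\norm{w}_1\le B$ and all $\psi\in\{\psi_{j\sigma},T,u\}$,
\begin{align}
\inprod{\bar G(w),\psi}&=-\omega\,\E_0[\psi\Delta]+O\big(\Lt{\Delta}^{3/2}+\zeta\Lt{\Delta}\big),\label{eq:lin}\\
\inprod{\bar G(w),w_\Gamma}&\le-c\Lt{w_\Gamma}^2+C\zeta\Lt{w_\Gamma}.\label{eq:self}
\end{align}
The $L^p$ norms under $\E$ and $\E_0$ agree up to constant factors. No constant depends on $m$, $\delta$ or $a'$.
\end{lemma}

\subsection{Proof sketches}

{\bf Proof sketch of Theorem~\ref{thm:below}.} After removing the intercept, the Hessian of the loss is proportional to the covariance of a tilted distribution. Deleting node $i$ frees at least as much width as the tilt uses, so Lemma~\ref{lem:inv} applies. This bounds the entrywise error by $C(\norm{G(\hat w)}_\infty+\tau)$. A separate argument bounds the gradient, even if $w^*$ lies on the boundary of the constraint (Appendix~\ref{app:upper}).

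{\bf Proof sketch of Theorem~\ref{thm:above}.} We use only moves that cannot increase the penalty. If the weak edges carried much weight, moving some of it to the nodes of Lemma~\ref{lem:noise} would lower the loss. They are therefore almost entirely omitted, and \eqref{eq:g1} produces a gradient of order $\sqrt\tau$ at a strong reader. If $\hat w$ were accurate, exchanging the weights of that reader and of $u$ would lower the loss (Appendix~\ref{app:above}).

{\bf Proof sketch of Theorem~\ref{thm:graph}.} Here the weak edges are heavy enough that all their estimates are positive. The optimality conditions then fix the gradient along $T$. Solving \eqref{eq:g1} and \eqref{eq:g3} gives the weight of the false edge (Appendix~\ref{app:graph}).

\section{Conclusion}

Sparse logistic regression is consistent at every width, but it is sample-optimal below width one and suboptimal above it. For weight estimation, changing the penalty does not help.

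Some cases remain open. We do not treat $\lambda=1$, minimizers whose $\ell_1$ norm grows with $N$, or larger alphabets, and we have not optimized the dependence of the constants on $\lambda$. For the purely constrained program ($\mu=0$) at $\lambda>1$, weight estimation is settled, but we only place the exponent for graph recovery between $3$ and $4$.

\appendix

\section{Proof of Lemma~\ref{lem:conc}, Lemma~\ref{lem:curv} and Lemma~\ref{lem:noise}}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $s(y,h)=-y\ell'(yh)$, so that $\inprod{G(w),\psi}=\hat\E[\psi\,s(Y,w)]$. Fix the sample $(x^l,y^l)_{l\le N}$ and let $\varepsilon_l$ be independent uniform signs. Define a seminorm on $\R^N$ by
\[
R(\xi)=\sup_{\norm{w}_1\le B}\Big|\frac1N\sum_l\varepsilon_l\,\xi_l\,s(y^l,\inprod{w,x^l})\Big|.
\]
Suppose $\norm{\xi}_2^2\le N$. The quantity $\xi_l[s(y^l,\inprod{w,x^l})-s(y^l,0)]$ is a $C$-Lipschitz function of $\xi_l\inprod{w,x^l}$ that vanishes at zero. The contraction inequality \citep[Theorem~4.12]{LT91} gives
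\[
\E_\varepsilon R(\xi)\le\frac{C}{\sqrt N}+C\,\E_\varepsilon\max_k\Big|\frac1N\sum_l\varepsilon_l\xi_lx^l_k\Big|\le C\tau.
\]

For (a), take $\xi_l=x_k^l$. By symmetrization, $\E\sup_w|G_k(w)-\bar G_k(w)|\le C\tau$. Changing one sample changes this supremum by at most $C/N$. McDiarmid's inequality and a union bound over $i$ and $k$ finish the proof.

For (b), changing $\varepsilon_l$ changes $R(\xi)$ by at most $C|\xi_l|/N$. So $R(\xi)-\E_\varepsilon R(\xi)$ is sub-Gaussian with variance proxy $C/N$. The vectors $\xi=(\inprod{\psi,x^l})_l$ form a space of dimension at most $M$. Its ball of radius $\sqrt N$ has a $(\sqrt N/2)$-net of size at most $5^M$, and the supremum of $R$ over the ball is at most twice its maximum over the net. The expected supremum over the ball is thus at most $C(\tau+\sqrt{M/N})$.

Let $\Xi$ be the difference between the empirical and true second moment matrices of the $M$ variables. Then $\E\norm{\Xi}_F\le M/\sqrt N\le1$. By Lemma~\ref{lem:curv}(a), $\hat\E\psi^2\le(1+C\norm{\Xi}_F)\Lt{\psi}^2$. Symmetrization now gives
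\[
\E\sup_{\Lt{\psi}\le1}\ \sup_{\norm{w}_1\le B}|\inprod{G(w)-\bar G(w),\psi}|\le C(\tau+\sqrt{M/N}),
\]
and Markov's inequality proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Let $\phi_j=\E[Z_j\mid Z_{-j}]$. Then $|\phi_j|\le\tanh\lambda$ and $|\partial_k\phi_j|\le|A_{jk}|$. Conditioning on $Z_{-j}$ shows that, for any $F$,
\begin{equation}\label{eq:ibp}
\E[(Z_j-\phi_j)F]=\E[(1-\phi_j^2)\,\partial_jF].
\end{equation}
Put $V=\sum_{j\ne0}\Delta_j(Z_j-\phi_j)$. By \eqref{eq:ibp}, $\E[V\Delta]\ge\sech^2(\lambda)\norm{\Delta_{-0}}_2^2$ and
\[
\E V^2\le\norm{\Delta_{-0}}_2^2+\sum_{j,k\ne0}|A_{jk}||\Delta_j||\Delta_k|\le(1+\lambda)\norm{\Delta_{-0}}_2^2.
\]
Cauchy--Schwarz gives (a).

Since $|\E Z_j|\le\tanh\lambda$, we have $|\Delta_0|\le\Lt{\Delta}+\tanh(\lambda)\norm{\Delta_{-0}}_1$. Under the hypothesis of (b), this implies
\[
\norm{\Delta_S}_1\le\Lt{\Delta}+2\norm{\Delta_{S\setminus\{0\}}}_1+\chi\tanh(\lambda)\norm{\Delta_S}_1.
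\]
As $\chi\tanh\lambda<1$, part (a) gives $\norm{\Delta_S}_1\le C\sqrt{|S|}\Lt{\Delta}$. Finally, $\norm{\Delta}_1\le(1+\chi)\norm{\Delta_S}_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The products $y^lx^l_k$, over all samples $l$ and the given isolated nodes $k$, are independent uniform signs. Let $\Lambda$ be the set of those $k$ with $\hat\E[YX_k]\ge\tau/4$. Since $N\tau\ge8$, there is $z\in[\tau/4,\tau/2]$ for which $N(1+z)/2$ is an integer. The standard lower bound on a binomial coefficient gives
\[
\Pr[k\in\Lambda]\ge\frac{e^{-Nz^2}}{N+1}\ge\frac{1}{2\sqrt n}.
\]
By the Chernoff bound, $|\Lambda|\ge\sqrt n/8$ with probability $1-o(1)$.

Condition on such a set $\Lambda$. The vectors $(y^lx_k^l)_l$ for $k\in\Lambda$ remain independent. Each has exchangeable coordinates, so each coordinate has mean at least $\tau/4$. By Hoeffding's inequality,
\[
|\Lambda|^{-1}\sum_{k\in\Lambda}y^lx_k^l\ge\tau/8\quad\text{for every }l,
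\]
except with probability $Ne^{-|\Lambda|\tau^2/128}=o(1)$. Multiply by $-\ell'(y^l\inprod{w,x^l})\ge c$ and average over $l$. The failure probability is below $0.01$ for large $n$, and the condition $C\ln(n)\le n^{1/4}$ forces $n$ to be large.
\end{proof}

\section{Proof of Lemma~\ref{lem:inv}}

Since $\Sigma$ is symmetric, duality and interpolation reduce both claims to $p=1$. Let $\phi_j=\tanh(\partial_jH)=\E_Q[x_j\mid x_{-j}]$. By the mean value theorem, $\partial_j\phi_k$ is $\partial_j\partial_kH$ times a number in $[0,1]$. Hence $\partial_j\phi_k\in J_{jk}$.

The operator $F\mapsto\sum_k(F-\E_Q[F\mid x_{-k}])=\sum_k(x_k-\phi_k)\partial_kF$ is self-adjoint on $L^2(Q)$, and its kernel consists of the constants. So there is $F$ such that, with $F_k=\partial_kF$,
\begin{equation}\label{eq:poisson}
\sum_k(x_k-\phi_k)F_k=\inprod{f,x}-\E_Q\inprod{f,x}.
\end{equation}
Multiply by $x_j$ and take expectations. As $F_k$ does not depend on $x_k$, identity \eqref{eq:ibp} for $Q$ gives
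\begin{equation}\label{eq:mean}
(\Sigma f)_j=\E_Q[(1-\phi_j^2)F_j].
\end{equation}

Next apply $\partial_j$ to \eqref{eq:poisson}. Let a bar denote the uniform average over $x_j\in\{-1,1\}$, so that $\partial_j(UV)=\bar U\partial_jV+\bar V\partial_jU$. We obtain
\[
F_j+\sum_{k\ne j}(x_k-\bar\phi_k)\,\partial_kF_j=f_j+\sum_{k\ne j}(\partial_j\phi_k)\,\bar F_k.
\]
The factor $x_k-\bar\phi_k$ has the sign of $x_k$. The sum on the left is therefore nonnegative at a maximum of $F_j$ and nonpositive at a minimum. Consequently,
\begin{equation}\label{eq:max}
f_j+\min_x\sum_{k\ne j}(\partial_j\phi_k)\bar F_k\ \le\ F_j\ \le\ f_j+\max_x\sum_{k\ne j}(\partial_j\phi_k)\bar F_k.
\end{equation}
In particular, $\norm{F_j}_\infty\le|f_j|+\sum_{k\ne j}|J_{jk}|\norm{F_k}_\infty$. Summing over $j$ and using \eqref{eq:mean} proves the first claim.

For the second claim we measure ranges, so that $f_j$ drops out. Let $I_k$ be the smallest interval that contains $0$ and all values of $F_k$. If two intervals contain $0$, the set of their products is an interval that contains $0$, and its length is at most the product of their lengths. By \eqref{eq:max}, the values of $F_j$ lie in $f_j+K_j$, where $K_j$ is an interval with
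\[
0\in K_j,\qquad|K_j|\le\sum_{k\ne j}|J_{jk}||I_k|.
\]
By \eqref{eq:mean}, the number $z_j=(\Sigma f)_j/\E_Q[1-\phi_j^2]$ is a weighted average of the values of $F_j$. Thus $z_j\in f_j+K_j$, which implies both
\[
|I_j|\le|z_j|+|K_j|\qquad\text{and}\qquad|f_j|\le|z_j|+|K_j|.
\]
The first inequality gives $\sum_j|K_j|\le\lambda(\norm{z}_1+\sum_j|K_j|)$. The second then gives $\norm{f}_1\le\norm{z}_1/(1-\lambda)$. Finally, $|z_j|\le\cosh^2(L)\,|(\Sigma f)_j|$. \qed

\section{Proof of Theorem~\ref{thm:below} and Theorem~\ref{thm:upper}}\label{app:upper}

Work on the event of Lemma~\ref{lem:conc}(a), and fix a node $i$. The optimality conditions for Algorithm~\ref{alg} provide a multiplier $\hat\mu\ge\mu$ such that
\begin{equation}\label{eq:kkt}
\norm{G(\hat w)}_\infty\le\hat\mu,\qquad G_j(\hat w)=\hat\mu\,\mathrm{sign}(\hat w_j)\ \text{ if }\hat w_j\ne0,
\end{equation}
and $\hat\mu=\mu$ unless $\norm{\hat w}_1=B$. With $\Delta=\hat w-w^*$, \eqref{eq:T1} and \eqref{eq:kkt} give
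\begin{equation}\label{eq:basic}
c\Lt{\Delta}^2\le-\inprod{G(\hat w),\Delta}+C_1\tau\norm{\Delta}_1\le\hat\mu(\norm{w^*}_1-\norm{\hat w}_1)+C_1\tau\norm{\Delta}_1.
\end{equation}
If $\hat\mu>\mu$, the difference of norms is nonpositive. So \eqref{eq:basic} also holds with $\mu$ in place of $\hat\mu$, and
\begin{equation}\label{eq:slow}
\Lt{\Delta}^2\le C(\mu+\tau).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part (a) follows from \eqref{eq:slow} and Lemma~\ref{lem:curv}(a). For (b), let $S$ consist of $0$ and the neighbors of $i$. By \eqref{eq:basic},
\[
c\Lt{\Delta}^2\le(\mu+C_1\tau)\norm{\Delta_S}_1-(\mu-C_1\tau)\norm{\Delta_{S^c}}_1.
\]
When $\mu/\tau$ is large enough, this implies $\norm{\Delta_{S^c}}_1\le\chi\norm{\Delta_S}_1$. Lemma~\ref{lem:curv}(b) then gives $\Lt{\Delta}^2\le C\mu\sqrt{d+1}\Lt{\Delta}$. Apply Lemma~\ref{lem:curv}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
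\emph{Step 1: the gradient controls the error.} Let $\omega=\E\ell''(Yw^*)\in[c,C]$. Let $Q$ be the law of $Z_{-i}$ after reweighting the model by $\ell''(Yw^*)/\omega$. The sum $\sum_ye^{yh}\ell''(yh)$ equals $2/\cosh h$ for the logistic loss and $2$ for the exponential loss. Hence $Q\propto e^H$, where
\[
H(x)=\sum_{j<k;\ j,k\ne i}A_{jk}x_jx_k+\sum_{j\ne i}\theta_jx_j-\iota\ln\cosh\Big(\theta_i+\sum_{j\ne i}A_{ij}x_j\Big),\qquad\iota\in\{0,1\}.
\]
The second derivative of $\ln\cosh$ lies in $[0,1]$, so $\partial_j\partial_kH\in A_{jk}-A_{ij}A_{ik}\cdot[0,1]$. We can therefore choose $J_{jk}\ni0$ with $|J_{jk}|\le|A_{jk}|+|A_{ij}||A_{ik}|$. Then
\[
\sum_{k\ne i,j}|J_{jk}|\le(\lambda-|A_{ij}|)+|A_{ij}|\lambda\le\lambda.
\]
Also $|\partial_jH|\le\lambda$. So Lemma~\ref{lem:inv} applies to the covariance matrix $\Sigma$ of $Q$.

Let $\bar x_j=\E_Qx_j$. The density of $Q$ with respect to the law of $Z_{-i}$ is bounded below, so $|\bar x_j|\le1-c$. Take $\psi=X_j-\bar x_j$ in \eqref{eq:T2}. For every $\norm{w}_1\le B$ we get
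\begin{equation}\label{eq:system}
G_j(w)-\bar x_jG_0(w)=-\omega(\Sigma\Delta_{-0})_j+O(\tau+\Lt{\Delta}^2).
\end{equation}
By \eqref{eq:T1}, $\Lt{\Delta}^2\le C(\norm{G(w)}_\infty+\tau)$. Lemma~\ref{lem:inv} with $p=\infty$ now yields
\begin{equation}\label{eq:stable}
\norm{\Delta_{-0}}_\infty\le C(\norm{G(w)}_\infty+\tau).
\end{equation}

\emph{Step 2: the multiplier is small.} By \eqref{eq:kkt} and \eqref{eq:stable}, it suffices to prove that $\hat\mu>\mu$ implies $\hat\mu\le C\tau$. In this case $\norm{\hat w}_1=B\ge\norm{w^*}_1$. Let $S$ consist of $0$ and the support of $\hat w$. Then
\[
\norm{\Delta_{S^c}}_1=\norm{w^*_{S^c}}_1\le\norm{\hat w_S}_1-\norm{w^*_S}_1\le\norm{\Delta_S}_1.
\]
By \eqref{eq:basic}, $\Lt{\Delta}^2\le C\tau\norm{\Delta}_1\le C\tau$. Lemma~\ref{lem:curv}(b) also gives $\Lt{\Delta}\le C\tau\sqrt{|S|}$.

If $S=\{0\}$, then $\hat\mu=|G_0(\hat w)|\le C\Lt{\Delta}+C_1\tau\le C\tau$. Otherwise, for each $j\in S\setminus\{0\}$, the left side of \eqref{eq:system} has absolute value at least $(1-|\bar x_j|)\hat\mu\ge c\hat\mu$. Lemma~\ref{lem:inv} with $p=2$ and Lemma~\ref{lem:curv}(a) give
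\[
\sqrt{|S|-1}\,(c\hat\mu-C\tau)\le C\norm{\Sigma\Delta_{-0}}_2\le C\Lt{\Delta}\le C\tau\sqrt{|S|}.
\]
Again $\hat\mu\le C\tau$.
\end{proof}

For the remark on running time, suppose that a feasible $w$ has objective value within $\tau^2$ of the optimum. Since $\ell''\ge c$, we have $\hat\E\inprod{w-\hat w,X}^2\le C\tau^2$. Hence $\norm{G(w)-G(\hat w)}_\infty\le C\tau$, and \eqref{eq:stable} gives the same error bound for $w$.

\section{Proof of Lemma~\ref{lem:gadget} and Lemma~\ref{lem:lin}}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
For any $p_j$, exactly one of the four values $|\inprod{\sigma,p_j}|$ equals $3$, and the other three equal $1$. Summing out the four readers at position $j$ thus contributes the constant factor $16\cosh(3b_j)\cosh^3(b_j)$. So the three blocks are exactly independent Curie--Weiss models.

Let $g_j=p_j^1p_j^2p_j^3$. By independence and spin-flip symmetry, $g_j$ has mean zero and is uncorrelated with every block spin. Also $\E_0[g_jg_k]=q^3$ for $j\ne k$.

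For $z\in\{-1,1\}^3$, one checks that $\tanh(b_j(z_1+z_2+z_3))=\alpha_j(z_1+z_2+z_3)-\kappa_jz_1z_2z_3$. Since $\sigma_1\sigma_2\sigma_3=-1$, it follows that
\[
\psi_{j\sigma}=\kappa_jg_j+e_{j\sigma},\qquad\text{where }e_{j\sigma}=r_{j\sigma}-\E_0[r_{j\sigma}\mid\text{blocks}].
\]
Given the blocks, the $e_{j\sigma}$ are independent, bounded and centered. The variance $\nu_j=\E_0e_{j\sigma}^2$ lies in $[\sech^2(3b_j),1]$. It does not depend on $\sigma$, because $p_j$ is uniform. Write $\nu=\nu_1$. Then $\E_0[e_{j\sigma}\Delta]=\nu_j\Delta_{j\sigma}$, and
\[
\E_0[g_j\Delta]=q^3(W+\kappa_0D)+(1-q^3)\kappa_j\sum_\sigma\Delta_{j\sigma}.
\]
Taking $j=0$ gives \eqref{eq:g1}. The bound $|g_j|=1$ gives \eqref{eq:g2}. Summing over the weak readers gives \eqref{eq:g3}, with $\nu'=\nu+4\kappa^2(1-q^3)$.

Finally, $T=4\kappa^2\sum_{j\ge1}g_j+\kappa\sum_{j\ge1,\sigma}e_{j\sigma}$, and $m\kappa^2\le9$. The first term is bounded. The second has bounded fourth moment, by conditional independence.
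\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $T'$ be the copy of $T$ in $\Gamma'$. The hard model has density $\varrho=e^U/\E_0e^U$ with respect to the decoupled model, where
\[
U=(a/\kappa)(v'T+vT')+a'v'u.
\]
We have $|U|\le8\delta+a'\le1$, so $\varrho\in[c,C]$. This proves the equivalence of norms. Since $a/\kappa\le\zeta$, Lemma~\ref{lem:gadget} gives $\norm{U}_{L^4}\le C\zeta$, and hence $\norm{\varrho-1}_{L^4}\le C\zeta$. Likewise, $w^*=h+(a/\kappa)T+a'u$, where $h$ involves only the three block neighbors of $v'$, and $\norm{w^*-h}_{L^4}\le C\zeta$.

Each listed $\psi$ has $\norm{\psi}_{L^4}\le C$. As $|\Delta|\le2B$, H\"older's inequality bounds the remainder in \eqref{eq:T2} by $C\Lt{\Delta}^{3/2}$. In the main term, replacing $\E$ by $\E_0$ and $w^*$ by $h$ costs at most $C\zeta\Lt{\Delta}$, again by H\"older's inequality. Under $\E_0$, the variables in $\Gamma\cup\{u\}$ are centered and independent of all the others, including $Y$ and $h$. Therefore
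\[
\E_0[\ell''(Yh)\psi\Delta]=\omega\,\E_0[\psi\Delta],\qquad\omega=\E_0\ell''(Yh).
\]
This proves \eqref{eq:lin}.

For \eqref{eq:self}, recall that $s(y,z)=-y\ell'(yz)$ has derivative at most $-c$ in $z\in[-B,B]$. The same independence gives
\[
\E_0[w_\Gamma\,s(Y,w)]=\E_0\big[w_\Gamma\,\big(s(Y,w)-s(Y,w-w_\Gamma)\big)\big]\le-c\,\E_0w_\Gamma^2.
\]
Replacing $\E_0$ by $\E$ on the left costs at most $C\zeta\Lt{w_\Gamma}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:above}}\label{app:above}

Use the hard model with $\delta=1/32$, $m=\lceil K/\tau\rceil$ and $a'=\gamma\zeta$. We first choose a large constant $K$, then a small constant $\gamma\in(0,1)$, and last take $\tau$ small and $n$ large. The condition $C\ln(n)\le N\le n^{1/4}$ permits this, and $o(\cdot)$ refers to this last limit. Within the proof, $c$ and $C$ do not depend on $K$ or $\gamma$. We have
\[
\tau/(2K)\le\zeta^2\le\tau/K,\qquad m=o(\sqrt N),\qquad\tau+\sqrt{m/N}=o(\zeta).
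\]
In particular, at least $n/2$ nodes are isolated. Work on the events of Lemma~\ref{lem:conc}, with the set $\Gamma\cup\{u\}$, and of Lemma~\ref{lem:noise}. Their intersection has probability at least $0.9$.

Let $\hat w$ be as in the theorem, and write $G=G(\hat w)$. Suppose $w'$ is obtained from $\hat w$ by permuting node coordinates, changing signs and shrinking entries. Then $\Pen(w')\le\Pen(\hat w)$ and $\norm{w'}_1\le B$, so
\begin{equation}\label{eq:move}
0\le\hat\Loss(w')-\hat\Loss(\hat w)\le-\inprod{G,w'-\hat w}+C\norm{w'-\hat w}_1^2.
\end{equation}
Shrinking one coordinate by an infinitesimal amount gives
\begin{equation}\label{eq:shrink}
\hat w_jG_j\ge0\quad\text{for every coordinate }j.
\end{equation}

\emph{Step 1: most of the weight on the weak edges is lost.} For $j\in\Gamma$ and $k\in\Lambda$, apply \eqref{eq:move} with $w'_j=0$, $w'_k=|\hat w_j|$ and all other entries unchanged. Since $G$ and $\hat w$ are bounded,
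\[
\hat w_jG_j\ge|\hat w_j|G_k-C\hat w_j^2-C|\hat w_k|.
\]
Average over $k\in\Lambda$. The average of $|\hat w_k|$ is at most $8B/\sqrt n$, so Lemma~\ref{lem:noise} gives
\[
\hat w_jG_j\ge c\tau|\hat w_j|-C\hat w_j^2-C/\sqrt n.
\]
By \eqref{eq:shrink}, this remains true if the right side is multiplied by any $\vartheta\in(0,1]$. Sum over $j\in\Gamma$, using Lemma~\ref{lem:curv}(a) and $m/\sqrt n\le\zeta^2$. Together with \eqref{eq:self} and Lemma~\ref{lem:conc}(b), this yields
\[
\vartheta\big(c\tau\norm{\hat w_\Gamma}_1-C\Lt{\hat w_\Gamma}^2-C\zeta^2\big)\le\inprod{G,\hat w_\Gamma}\le-c\Lt{\hat w_\Gamma}^2+C\zeta\Lt{\hat w_\Gamma}.
\]
Take $\vartheta$ to be a small enough constant and maximize over $\Lt{\hat w_\Gamma}$. We obtain $\tau\norm{\hat w_\Gamma}_1\le C\zeta^2\le C\tau/K$. Fix $K$ so that this implies $\norm{\hat w_\Gamma}_1\le\delta$. The true weights on the weak readers sum to $4\delta$, so
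\begin{equation}\label{eq:omitted}
W\le-3\delta\kappa\le-3\delta\zeta.
\end{equation}

Now suppose, for a contradiction, that $\norm{\Delta_{-0}}_\infty\le a'/4$.

\emph{Step 2: the prediction error is small.} Let $F$ consist of $u$ and the three block neighbors of $v'$. Outside $F$, the vector $w^*$ equals $(a/\kappa)T$, which has $L^2$ norm $O(\zeta)$ and $\ell_1$ norm $4\delta$. By \eqref{eq:shrink}, \eqref{eq:T1} and Lemma~\ref{lem:conc}(a),
\[
c\Lt{\Delta}^2-C\tau\le-\inprod{G,\Delta}\le\inprod{G,(a/\kappa)T}+\sum_{j\in F}|\Delta_j||G_j|\le C\zeta\Lt{\Delta}+C\tau.
\]
Hence $\Lt{\Delta}^2\le C\tau$. By \eqref{eq:lin} and Lemma~\ref{lem:conc}(b),
\[
\inprod{G,\psi}=-\omega\E_0[\psi\Delta]+o(\zeta)\qquad\text{for }\psi\in\{\psi_{0\sigma},u\}.
\]

\emph{Step 3: an exchange lowers the loss.} Sum \eqref{eq:g1} over $\sigma$, and use \eqref{eq:omitted} and $|D|\le a'$. This gives
\[
\sum_\sigma G_{r_{0\sigma}}=-\omega\big[(\nu_0+4\kappa_0^2)D+4\kappa_0q^3W\big]+o(\zeta)\ge(c-C\gamma-o(1))\zeta.
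\]
Also $|G_u|\le\omega|\Delta_u|+o(\zeta)\le(C\gamma+o(1))\zeta$. For small $\gamma$, some strong reader $k\in\Gamma$ therefore has $G_k-G_u\ge c\zeta$.

The true weights of $u$ and $k$ are $a'$ and $0$. So $z=\hat w_u-\hat w_k$ lies in $[a'/2,3a'/2]$. Exchanging the two entries and applying \eqref{eq:move} gives
\[
0\le-z(G_k-G_u)+Cz^2\le z\zeta(-c+C\gamma).
\]
This is false for small $\gamma$. Hence $\norm{\Delta_{-0}}_\infty>\gamma\zeta/4\ge(\gamma/4)\sqrt{\tau/(2K)}$. \qed

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

Put $t=\mu+\tau$. Use the hard model with $m=\lceil t^{-2/3}\rceil$, $a'=0$ and a small constant $\delta$ chosen below. Its minimum edge weight is $a=\delta/m\in[\delta t^{2/3}/2,\delta t^{2/3}]$. Within the proof, $c$ and $C$ do not depend on $\delta$. After fixing $\delta$, we take $t$ small and $n$ large, and $o(\cdot)$ refers to this limit. Note that $m=o(\sqrt N)$.

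Work on the events of Lemmas~\ref{lem:conc} and~\ref{lem:noise} for both $i=v'$ and $i=v$. Their intersection has probability at least $0.9$. By symmetry, it suffices to treat $i=v'$. Write $G=G(\hat w)$.

\emph{Step 1: the multiplier has order $t$.} Lemma~\ref{lem:noise} and \eqref{eq:kkt} give $\hat\mu\ge c\tau$, and so $\hat\mu\ge ct$. If $\hat\mu>\mu$, then $\norm{\hat w}_1-\norm{w^*}_1\ge B-1/2\ge1/2$, and \eqref{eq:basic} gives $\hat\mu\le C\tau$. Thus $ct\le\hat\mu\le Ct$.

By \eqref{eq:slow}, $\Lt{\Delta}\le C\sqrt t$. Also $\zeta\le t^{1/3}$ and $\sqrt{m/N}\le Ct^{2/3}/\sqrt{\ln n}$. So \eqref{eq:lin} and Lemma~\ref{lem:conc}(b) give
\begin{equation}\label{eq:lin2}
\inprod{G,\psi}=-\omega\E_0[\psi\Delta]+o(t^{2/3}),\qquad\text{uniformly over }\psi\in\{\psi_{j\sigma},T\}.
\end{equation}
Since $\norm{\psi_{j\sigma}}_1\le4$, we have $|\inprod{G,\psi_{j\sigma}}|\le Ct$. Hence $\E_0[\psi_{j\sigma}\Delta]=o(t^{2/3})$ for all $j\ge0$.

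\emph{Step 2: all weak edges are active.} By \eqref{eq:g2}, $\Delta_{j\sigma}=o(t^{2/3})$ for $j\ge1$. Every weak edge therefore has its estimate in $[a/2,2a]$. These estimates are positive, so \eqref{eq:kkt} gives
\begin{equation}\label{eq:push}
\inprod{G,T}=4m\kappa\hat\mu\ge c\sqrt m\,t\ge ct^{2/3}.
\end{equation}

\emph{Step 3: the false edge.} Let $\gamma=\kappa_0q^3/(\nu_0+4\kappa_0^2)\ge c$. The left sides of the four equations \eqref{eq:g1} are $o(t^{2/3})$. Solving them gives
\[
\Delta_{0\sigma}=-\gamma W+o(t^{2/3})\quad\text{for each }\sigma.
\]
Substituting into \eqref{eq:g3}, we find
\[
\E_0[T\Delta]=\big[\nu'+4m\kappa^2q^3(1-4\gamma\kappa_0)\big]W+o(t^{2/3}).
\]
The bracket lies in $[1/2,C]$, because $0<4\gamma\kappa_0<1$. Now \eqref{eq:lin2} and \eqref{eq:push} imply $-W\ge ct^{2/3}$. Since $v$ is a strong reader of $\Gamma$ and $A_{v'v}=0$, we conclude that $\hat A_{v'v}\ge c_2t^{2/3}$, where $c_2$ does not depend on $\delta$. The choice $\delta=\min\{1/32,c_2/4\}$ makes this at least $4a$. \qed

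\section{Proof of Corollary~\ref{cor:eps}, Corollary~\ref{cor:eta} and Proposition~\ref{prop}}

\begin{proof}[Proof of Corollaries~\ref{cor:eps} and~\ref{cor:eta}]
The upper bounds follow from Theorem~\ref{thm:upper}, with $d\le\lambda/\eta$ for graph recovery.

For the lower bounds, the single-edge bound of \citet{SW12} forces $N\ge C\ln(n)$ when $\eps$ or $\eta$ is small. If $N>n^{1/4}$, the assumption on $n$ already implies the claims. In the remaining range, Theorem~\ref{thm:above} forces $\sqrt\tau\le C\eps$. If $\mu\le c$, Theorem~\ref{thm:graph} forces $\tau^{2/3}\le C\eta$. If $\mu>c$, take a zero-field model with a single edge of weight $\eta$. With probability at least $1-1/n$, we have $\norm{G(0)}_\infty\le\eta+C_1\tau<\mu$ at every node. The algorithm then returns the empty graph.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Run Algorithm~\ref{alg} with $\mu=0$ on the first half of the samples. For $i\ne j$, let $\hat h_{ij}$ be the fitted linear form at node $i$ with its $Z_j$ term removed. Let $d_{ij}$ be $\hat h_{ij}$ minus the corresponding true form. It is bounded and depends on neither $Z_i$ nor $Z_j$. By \eqref{eq:slow} and Theorem~\ref{thm:upper}(a), $\E d_{ij}^2\le C\tau$. On the second half, compute
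\begin{equation}\label{eq:correct}
M_\pm=\hat\E\big[\mathbf 1\{Z_iZ_j=\pm1\}\,e^{-Z_i\hat h_{ij}-Z_j\hat h_{ji}}\big],\qquad\tilde A_{ij}=\tfrac12\ln(M_+/M_-).
\end{equation}
Let $V\in[c,C]$ be the normalizing constant of the conditional law of $(Z_i,Z_j)$ given the other variables. Conditionally on the first half,
\[
\E M_\pm=2e^{\pm A_{ij}}\,\E\big[\cosh(d_{ij}\pm d_{ji})/V\big]=2e^{\pm A_{ij}}\big(\E[1/V]+O(\tau)\big).
\]
By Hoeffding's inequality, with probability at least $1-1/n$, every $M_\pm$ is within $C\tau$ of its mean. Hence $|\tilde A_{ij}-A_{ij}|\le C\tau$ for all $i\ne j$.
\end{proof}

\end{document}
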